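# Energy Peak Shaving from One Sample of a Mixing Demand Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A client billed for peak power can lower the bill with a battery, but must operate it without knowing future demand. Johnson, Bar-Noy, Liu and Feng showed that over $n$ timeslots an online algorithm can guarantee only a $1/n$ fraction of the optimal peak reduction, or $1/H_n$ if it is told the exact peak demand. We show that for random demands the governing quantity is the mixing time $\tau$ rather than $n$. We consider one initially full battery with arbitrary convex losses and speed limits. The demand law is unknown and need not be stationary or bounded. The algorithm is given $\tau$ and one past demand curve with the same law.

With capacity enlarged by a factor $O(\tau\log(1/\varepsilon))$, our first algorithm attains the offline optimal peak of the original battery with probability $1-\varepsilon$. For small $\varepsilon$ and long horizons, this factor is optimal in the worst case among algorithms that never raise the peak. Our second algorithm uses no extra capacity and requires the past curve to be independent of the present one. Its competitive ratio for expected peak reduction is $O(p_1/p_\tau)$, where $p_k$ is the power the battery can sustain for $k$ slots. For $n\ge\tau$, this is optimal for every battery up to an absolute constant. In particular, the ratio is constant for independent demands.

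*Keywords:* online algorithms, competitive analysis, prophet inequalities, energy, peak shaving

## 1. Introduction

Large electricity clients pay a charge proportional to their highest request during a billing period. A battery can lower this peak, but energy spent on one surge may be missing when a higher surge arrives.

Johnson, Bar-Noy, Liu and Feng [1] determined the worst-case cost of this uncertainty for a lossless battery. The best competitive ratio for peak reduction is $n$, the number of timeslots. It falls to the harmonic number $H_n$ if the peak demand $D$ is revealed in advance. They proposed predicting $D$, or the optimal request threshold, from historical data. They also warned that a threshold set slightly too low can forfeit all savings. This leaves a basic question: how much is foresight worth to a client who has last month's meter readings?

Estimating $D$ does not answer it, since $D$ may fluctuate between months by far more than the battery can save. Moreover, the expected savings may come mostly from events too rare to appear in the record. We show that one past curve nevertheless removes all dependence on $n$, provided the demand process forgets its past within a bounded time.

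### 1.1. Contributions

We consider one initially full battery with convex losses, possibly with speed limits, and without self-discharge. Demands are $\tau$-mixing in total variation (Definition 2.2). Our algorithms know $\tau$ and one *history*, a curve with the same law as the demands. They are deterministic and *safe*, meaning that they never underflow or raise the peak, on any input.

1. **Storage replaces foresight** (Theorem 4.3). With $O(\tau\log(1/\varepsilon))$ times the capacity, an online algorithm attains the original battery's offline optimal peak with probability $1-\varepsilon$. If it sees $w$ slots at a time, $\tau$ improves to $\lceil\tau/w\rceil$.

2. **A prophet inequality** (Theorem 5.3 and Corollary 5.4). With no extra capacity and an independent history, the best ratio for expected savings is $\Theta(p_1/p_\tau)$, for every battery and all $n\ge\tau$. Here $p_k$ is the power the battery can sustain for $k$ slots. The lower bound holds even if the law is known.

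3. **The value of knowing the peak** (Corollaries 4.5 and 5.4). Revealing $D$ makes the savings ratios logarithmic, as shown in Table 1.

| Guarantee on savings | $D$ unknown | $D$ revealed |
|---|---|---|
| every curve, lossless battery [1] | $n$ | $H_n$ |
| with probability $1-\varepsilon$ | $\Theta(\tau\log\frac1\varepsilon)$ | $\Theta(\log(\tau\log\frac1\varepsilon))$ |
| in expectation | $\Theta(\tau)$ | $\ln\tau+\Theta(1)$ |

Table 1: Optimal ratios. The last two rows concern the lossless and lossy batteries of [1], with one independent history. The middle row is for safe algorithms, $\varepsilon\le2^{-8}$ and $n\ge\tau\ln(1/\varepsilon)$. The last row assumes $n\ge\tau$.

**Examples.** Independent demands have $\tau=1$, however their distributions vary over time, so a constant fraction of the expected optimal savings is attainable. Next, take a battery with a fixed efficiency and a discharge limit at which it lasts $\ell\ge1$ slots. Then $p_1/p_\tau=\max\{1,\tau/\ell\}$. Foresight is thus worth only a constant factor once the battery outlasts the mixing time. Our constants are large, and the results concern growth rates.

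### 1.2. Related Work

The closest work is [1]. Our first algorithm is its heuristic *2.b-opt*, supplied with a floor learned from the history. Our lower bounds stop versions of its hard demand curves at a random time.

Mo, Lin, Chen and Qin [2, 3] replace knowledge of $D$ by known upper and lower demand bounds. For a battery that only discharges, they compute the optimal worst-case ratios by linear-fractional programming. Controllers based on history or forecasts have been evaluated empirically [4, 5], and Koksal, Barry and Sel [6] study how to provision power and storage for stochastic demand. We know of no published guarantee on peak reduction, for unknown and dependent demands, that is independent of both the horizon and the demand range.

Single-sample prophet inequalities were introduced by Azar, Kleinberg and Weinberg [7]. We borrow the use of the sample maximum as a threshold, and the exchange of sample and input, from Rubinstein, Wang and Weinberg [8]. Shaving an isolated spike resembles the best-choice problem of [9], and correlated values are studied in [10]. Those problems reward the selection of items, whereas here a single badly served slot can cancel all savings.

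Our main lemma combines classical blocking for mixing sequences (see [11] for the mixing conditions) with a restarting argument in the style of Hoffmann-Jørgensen [12]. Lemma 4.4 is the logarithmic guessing technique familiar from one-way trading [13].

## 2. Model and Preliminaries

In slot $t=1,\dots,n$ the algorithm sees the demand $d_t\in\mathbb R$, net of free sources, and chooses a request $r_t\ge0$. The *discharge* is $u_t=d_t-r_t$, which is negative when charging. With *lookahead* $w$, the algorithm sees all demands up to slot $t+w-1$. Unless stated otherwise, $w=1$.

**Definition 2.1.** *A battery consists of a capacity $B>0$ and a drain function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$. The function is convex, nondecreasing and lower semicontinuous, is finite at some positive point, and satisfies $\varphi(0)=0$ and $\varphi(u)\ge u$. The battery level obeys*
$$b_1=B,\qquad b_{t+1}=\min\{B,\ b_t-\varphi(u_t)\}.$$
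*Requests are feasible if the level is never negative.*

The batteries of [1] have $\varphi(u)=\max\{u,\eta u\}$ for an efficiency $\eta\in(0,1]$. A discharge limit makes $\varphi$ infinite above some point, and a charging limit makes it constant below some point. We call a battery *standard* if $\varphi(u)=u$ for all $u\ge0$.

Convexity gives $\varphi(\theta u)\le\theta\varphi(u)$ for $0<\theta\le1$. Hence the sustainable powers
$$p_k=\max\{u\ge0:\varphi(u)\le B/k\}$$
are positive and satisfy $p_{jk}\ge p_k/j$ for $j\ge1$. A standard battery has $p_k=B/k$.

The *depth* of a discharge sequence is
$$W(u)=\max_I\sum_{t\in I}\varphi(u_t),$$
where $I$ ranges over intervals, including the empty one. Unrolling the recursion for $b_t$ shows that $u$ is feasible exactly when $W(u)\le B$. Depth is convex and nondecreasing, and $W(\theta u)\le\theta W(u)$ for $0<\theta\le1$. The depth of a concatenation is at most the sum of the depths of its parts.

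Write $M_t=\max\{0,d_1,\dots,d_t\}$ and $D=M_n$. The *savings* of an algorithm are $\mathrm{ALG}=D-\max_t r_t$. An algorithm is *safe* if on every curve it is feasible and has $\mathrm{ALG}\ge0$.

**Definition 2.2.** *Let $d$ be random and let $\tau\ge1$ be an integer. Slot $t$ is exceptional, for a given outcome, if the conditional law of $(d_{t+\tau},\dots,d_n)$ given $(d_1,\dots,d_t)$ is at total variation distance more than $1/4$ from its unconditional law. Let $\gamma$ be the probability that some slot is exceptional. The demands are $\tau$-mixing if $\gamma=0$.*

One example is a sequence of independent days of $\tau$ slots, with arbitrary dependence within each day. Another is a hidden Markov model, possibly time-inhomogeneous, whose $\tau$-step transition laws from any two states are within distance $1/4$.

Section 4 also allows $\gamma>0$. Markov's inequality gives $\gamma\le4n\beta(\tau)$, where $\beta$ is the absolute regularity coefficient [11]. So that section covers geometrically $\beta$-mixing processes as well, with $\tau=O(\log(n/\varepsilon))$.

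The history $d'$ has the same law as $d$ and is given before slot 1. Primes denote quantities computed from it. The *$\alpha$-quantile* of a random variable $Y$ is the least $v$ with $\Pr(Y\le v)\ge\alpha$. It satisfies $\Pr(Y<v)\le\alpha$.

**Observation 2.3** (compare [2, Proposition 2]). *A weighted average of the requests of safe algorithms is a safe algorithm. Its savings are at least the weighted average of their savings.*

This holds because depth and peak are convex. Each component simulates its own copy of the battery.

**Threshold algorithms.** If a prescribed request would cause underflow, our algorithms *abandon*: from that slot on they request $d_t^+=\max\{d_t,0\}$. For $T\ge0$ and $0<q\le\infty$, algorithm $\mathrm{Cap}(T,q)$ prescribes
$$r_t=\max\{\min(T,M_t),\ d_t-q\}.$$
It is safe. Its battery stays full until a demand exceeds $T$, and from then on it discharges $\min(d_t-T,q)$. With scalar operations applied coordinatewise, we therefore have
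$$W(\min(d-T,q))\le B\quad\Longrightarrow\quad \mathrm{Cap}(T,q)\text{ saves }\min\{q,(D-T)^+\}.\tag{2.1}$$

## 3. Offline Problem

Since depth is monotone, a constant threshold is optimal offline. The optimal peak on an interval $I$, starting from a full battery, is
$$R(d_I)=\min\{T\ge0:W(d_I-T)\le B\}.$$
For the batteries of [1], this is the positive part of the largest generalized average over subintervals of $I$. Write $R^*=R(d)$, and let $S=D-R^*$ be the optimal savings. The slot of highest demand shows that $0\le S\le p_1$.

### 3.1. Piercing the Bad Intervals

The value $R^*$ need not be concentrated. We work instead with the number of separate places at which a given threshold fails.

A *rule* calls each interval $I\subseteq[1,n]$ good or bad, as a measurable function of $d_I$ alone. The empty interval and all subintervals of good intervals must be good. A *window* is a set of $\tau$ consecutive integers. The *piercing number* $\kappa$ is the least number of windows that together meet every bad interval.

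Removing these windows leaves at most $\kappa+1$ intervals, all good. So if $u$ has depth at most $B$ on every good interval and at most $aB$ on every window, then
$$W(u)\le(\kappa+1+a\kappa)B.\tag{3.1}$$

Let $Z_k$ denote a binomial variable with $k$ trials and success probability $1/4$.

**Lemma 3.1.** *For every rule and demand law there is an integer $m\ge0$ such that, for all integers $k\ge0$,*

(a) $\Pr(\kappa\le k)\le\Pr(Z_m\le k)+\gamma$;

(b) $\Pr(\kappa\ge k)\le\Pr(Z_k\le m)+\gamma$.

*If $\gamma=0$, then also*

(c) $\mathbb E\kappa\le4m+3$;

(d) $\mathbb E\kappa\le4\Pr(\kappa>0)$ *whenever* $\Pr(\kappa>0)\le1/2$.

*Proof.* We first cut time deterministically. Set $a_1=1$. Given $a_i$, let $e_i$ be the least $e\in[a_i,n]$ for which $[a_i,e]$ is bad with probability more than $1/2$, and set $a_{i+1}=e_i+\tau$. Stop when no such $e$ exists. Let $m$ be the number of endpoints obtained, and put $e_{m+1}=n+1$. For each $i\le m+1$, every subinterval of $[a_i,e_i-1]$ is good with probability at least $1/2$.

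We use the standard fact that a sum of $k$ indicators stochastically dominates $Z_k$ if each equals 1 with conditional probability at least $1/4$ given its predecessors.

(a) For $i\le m$, take the indicator that $[a_i,e_i]$ is bad or, when $i>1$, that $e_{i-1}$ is exceptional. It is determined by the demands up to $e_i$. Given the demands up to $e_{i-1}$, it equals 1 with probability at least $1/4$. No window meets two of the intervals $[a_i,e_i]$. So when no slot is exceptional, $\kappa$ is at least the sum of these $m$ indicators.

(b) We place windows by a scan with state $(a,i)$, initially $(1,1)$. A *trial* tests the possibly empty interval $[a,e_i-1]$.

- If the interval is bad, the trial *fails*. Let $t$ be the first slot for which $[a,t]$ is bad. Place the window $[t,t+\tau-1]$ and move to state $(t+\tau,i)$.
- If the interval is good, the trial *succeeds*. If $i=m+1$, stop. Otherwise place the window $[e_i,e_i+\tau-1]$ and move to state $(a_{i+1},i+1)$.

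An interval that avoids all these windows lies within one of the good stretches $[a,t-1]$ or $[a,e_i-1]$. So the windows meet every bad interval. Each trial except the last places one window. Hence $\kappa\ge k$ implies that there are more than $k$ trials, and that at most $m$ of the first $k$ succeed.

Apart from the initial state, the event that the scan reaches $(a,i)$ by a given sequence of moves depends only on $d_1,\dots,d_{a-\tau}$. Also $a\ge a_i$. So unless slot $a-\tau$ is exceptional, the next trial succeeds with conditional probability at least $1/2-1/4$. The first trial succeeds with probability at least $1/2$.

Now take the indicator that the $j$th trial succeeds, or that its slot $a-\tau$ is exceptional, or that the scan has already stopped. The sum of the first $k$ indicators dominates $Z_k$. If $\kappa\ge k$ and no slot is exceptional, this sum is at most $m$.

(c) The expected number of trials needed for $m+1$ successes is $\sum_{k\ge0}\Pr(Z_k\le m)=4(m+1)$. Sum (b) over $k\ge1$.

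(d) Here $[1,n]$ is bad with probability at most $1/2$, so $m=0$. The first trial fails with probability $\Pr(\kappa>0)$, and each later trial fails with conditional probability at most $3/4$. Since $\kappa$ is at most the number of failures, the bound follows. □

### 3.2. Distribution of the Optimal Savings

The $H_n$ lower bound of [1] rests on the optimal savings ranging over many scales. We now show that for mixing demands clipped at a fixed level, the savings below $p_\tau$ have a light upper tail.

For $y\ge0$, define the *clipped savings* $\sigma_y=y-R(\min(d,y))\in[0,y]$. Since $\min(d,y)\le d\le\min(d,y)+(D-y)^+$, we have
$$S\le\sigma_y+(D-y)^+,\qquad\text{and}\qquad S\ge\sigma_y\ \text{ if }D\ge y.\tag{3.2}$$

**Lemma 3.2.** *Let the demands be $\tau$-mixing. Fix $y\ge0$ and $0<q\le p_\tau$, and put $X=\min(q,\sigma_y)$. If $\Pr(X\le\xi)\ge1/8$, then $\mathbb EX\le256\,\xi$.*

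*Proof.* Put $x_t=(y-d_t)^+$ and $W_s=W(s-x)$. For $0\le s\le y$, we have $\sigma_y\ge s$ exactly when $W_s\le B$. For $0<s\le z$, the inequality $s-x\le(s/z)(z-x)$ gives
$$W_z\ge(z/s)W_s.$$

Fix an integer $k\ge1$ and $z>64k\xi$. We claim that $\Pr(X\ge z)\le(3/4)^k$. We may assume $z\le\min(q,y)$, since otherwise the probability is zero. Let $s=z/(64k)>\xi$. With probability at least $1/8$ we have $X<s$. Then $\sigma_y<s$, so $W_s>B$ and $W_z>64kB$. Therefore
$$\mathbb EW_z\ge8kB.$$

Call an interval good if $z-x$ has depth at most $B$ on it. On any window its depth is at most $\tau\varphi(z)\le B$. By (3.1) and Lemma 3.1(c),
$$\mathbb EW_z\le(2\,\mathbb E\kappa+1)B\le(8m+7)B.$$
Thus $m\ge k$, and Lemma 3.1(a) gives $\Pr(X\ge z)=\Pr(\kappa=0)\le(3/4)^k$.

It follows that $\Pr(X>64k\xi)\le(3/4)^k$ for every $k\ge0$. If $\xi=0$, then $X=0$ almost surely. Otherwise $\mathbb EX\le64\xi\sum_{k\ge0}(3/4)^k=256\xi$. □

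## 4. Online Problem with High Probability

### 4.1. Lower Bounds

The lower bounds here and in Section 5.1 allow the algorithm to randomize, to know the law, and to see any number of histories independent of $d$.

**Proposition 4.1.** *Let the battery be standard, $\varepsilon\le2^{-8}$ and $n\ge\tau\ln(1/\varepsilon)$. For each task below, there is a $\tau$-mixing law on which any safe algorithm that succeeds with probability at least $1-\varepsilon$ obeys the stated bound.*

1. *Keeping the peak at most $R^*$, with capacity $cB$ and lookahead $w\le(\tau+3)/4$, requires $c=\Omega((\tau/w)\log(1/\varepsilon))$.*
2. *Saving at least $S/c$ requires $c=\Omega(\tau\log(1/\varepsilon))$.*
3. *Saving at least $S/c$ with $D$ revealed requires $c=\Omega(\log(\tau\log(1/\varepsilon)))$.*

*Proof.* In parts 2 and 3 take $w=1$. Divide time into *steps* of $\ell=4w-3$ slots. Put $\nu=\lfloor\tau/\ell\rfloor\ge1$ and $N=\lfloor(\nu/4)\log_2(1/\varepsilon)\rfloor$. Then $N\ge2\nu$ and $N\ell\le n$.

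Draw a positive integer $K$ from the equal mixture of two laws. Under the first, $\Pr(K>k)=4^{-k/\nu}$. Under the second, $\Pr(K=k)=1/(kH_\nu)$ for $k\le\nu$. Then replace $K$ by $\min(K,N)$. Demands follow a fixed positive pattern through step $K$ and are zero afterwards.

For $1\le k\le N$ we have $\Pr(K\ge k+\nu\mid K\ge k)\le1/4$. So given any $d_1,\dots,d_t$, all demands from slot $t+\tau$ on vanish with probability at least $3/4$. Two laws that each give mass at least $3/4$ to the same point are within distance $1/4$. Hence the demands are $\tau$-mixing.

Let $A_k$ be the event, determined by the histories and the algorithm's coins, that it succeeds on the curve with $K=k$. Put $f_k=1-\Pr(A_k)$, so that $\sum_k\Pr(K=k)f_k\le\varepsilon$. For $k\le N$,
$$\Pr(K=k)\ge\tfrac12(1-4^{-1/\nu})\,4^{-N/\nu}\ge\frac{3\sqrt\varepsilon}{8\nu}.$$
This bound and the second law of the mixture give, respectively,
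$$\sum_{k\le N}f_k\le\frac\nu6\le\frac N{12},\qquad\sum_{k\le\nu}\frac{f_k}{k}\le2\varepsilon H_\nu.$$

For part 1, let $s=B/\ell$ and use demand $ks$ in step $k$. Then $D=Ks$ and $R^*=(K-1)s$. Consider the run on the curve with $K=N$. During the first $\ell-w+1\ge3\ell/4$ slots of step $k$, the algorithm cannot exclude $K=k$. It therefore discharges at least $0$ in each of them by safety, and at least $s$ on $A_k$. In the remaining slots of the step, safety on the curve with $K=\min(k+1,N)$ forces a discharge of at least $-s$. The total net discharge is at most $cB$, because $\varphi(u)\ge u$. Taking expectations,
$$c\ge\sum_{k\le N}\Big(\tfrac34(1-f_k)-\tfrac14\Big)\ge\frac{7N}{16}.$$

For part 2, use the same curves, for which $\ell=1$ and $S=B$. The discharge in slot $k$ is nonnegative, and is at least $B/c$ on $A_k$. Hence $c\ge\sum_k(1-f_k)\ge11N/12$.

For part 3, use demand $B$ through slot $K$. Then $D=B$ reveals nothing, and $S=B/K$. The discharge in slot $k$ is nonnegative, and is at least $B/(ck)$ on $A_k$. Hence
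$$c\ge\sum_{k\le N}\frac{1-f_k}{k}\ge(1-2\varepsilon)H_N-\frac16.\qquad\square$$

### 4.2. Enlarged Battery

Let $\kappa(d,T)$ be the piercing number for the rule that calls $I$ good when $R(d_I)\le T$. It is nonincreasing and right-continuous in $T$, and it vanishes exactly when $T\ge R^*$. For $0<\varepsilon\le1/2$, define
$$\lambda=\ln(4/\varepsilon),\qquad g=\lceil32\lambda\rceil,\qquad h_w=64g\,(1+\lceil\tau/w\rceil),$$
$$\widehat T=\min\{T\ge0:\kappa(d',T)\le g\}.$$
Thus $\widehat T$ is the lowest threshold that would have worked last month if $g$ windows had been excused, with a refill after each. It is zero or one of the $O(n^2)$ values $R(d'_I)$. Each candidate can be tested by a greedy scan.

**Lemma 4.2.** *With probability at least $1-\varepsilon-4\gamma$, both $\widehat T\le R^*$ and $\kappa(d,\widehat T)<64g$. The history need not be independent of $d$.*

*Proof.* Put $\delta=e^{-\lambda}+\gamma$. The allowed failure probability is $4\delta$, so we may assume $\delta<1$. We use the Chernoff bound $\Pr(Z_k\le k/8)\le e^{-k/32}$.

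Let $v$ be the $\delta$-quantile of $R^*$, and apply Lemma 3.1 at threshold $v$. Part (a) gives $\delta\le(3/4)^m+\gamma$, so $m\le4\lambda\le g/8$. Part (b) then gives
$$\Pr(\kappa(d',v)\ge g)\le e^{-g/32}+\gamma\le\delta.$$
Since $\Pr(R^*<v)\le\delta$, we have $\widehat T\le v\le R^*$ except with probability $2\delta$.

Next let $\hat v$ be the $\delta$-quantile of $\widehat T$, and apply Lemma 3.1 at threshold $\hat v$. We have $\Pr(\kappa(d',\hat v)\le g)\ge\delta$. If $m\ge8g$, part (a) would bound this probability by $e^{-g/4}+\gamma<\delta$. So $m<8g$, and part (b) gives
$$\Pr(\kappa(d,\hat v)\ge64g)\le e^{-2g}+\gamma\le\delta.$$
Since $\Pr(\widehat T<\hat v)\le\delta$, we have $\kappa(d,\widehat T)\le\kappa(d,\hat v)<64g$ except with probability $2\delta$. □

**Algorithm 1.** Let $V_t=[1,\min(n,t+w-1)]$ be the slots visible at time $t$. Request
$$r_t=\max\{\min(\widehat T,M_t),\ R(d_{V_t})\}.$$

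**Theorem 4.3.** *Run Algorithm 1 with lookahead $w$ on an initially full battery with capacity $h_wB$ and drain function $\varphi$. It is safe. With probability at least $1-\varepsilon-4\gamma$, its peak is at most $R^*$, the offline optimum for capacity $B$.*

*Proof.* No request exceeds $D$, and abandoning prevents underflow, so the algorithm is safe. On the event of Lemma 4.2, every prescribed request is at most $\max(\widehat T,R^*)=R^*$. It remains to show that the algorithm does not abandon on this event.

The slots with $M_t<\widehat T$ form a prefix, and their discharges are nonpositive. In all later slots, $u_t\le d_t-\widehat T$. So $u$ has depth at most $B$ on every interval that is good for $\widehat T$.

If an interval $I$ has at most $w$ slots, then $I\subseteq V_t$ for every $t\in I$. Hence $r_t\ge R(d_I)$ throughout $I$, and the depth on $I$ is at most $B$. The depth on a window is therefore at most $\lceil\tau/w\rceil B$. Now (3.1) and $\kappa(d,\widehat T)+1\le64g$ give $W(u)\le h_wB$. □

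Only the capacity is enlarged. The efficiency and the speed limits are those of the offline battery.

### 4.3. Original Battery

**Lemma 4.4.** *Given $D$ and numbers $0<a\le b$, there is a safe algorithm that saves at least $S/(1+\ln(b/a))$ whenever $a\le S\le b$.*

*Proof.* Put $L=1+\ln(b/a)$. Average the algorithms $\mathrm{Cap}((D-s)^+,\infty)$, with mass $1/L$ at $s=a$ and density $1/(Ls)$ on $(a,b]$. By (2.1), component $s$ saves $s$ whenever $s\le S$. By Observation 2.3, the average saves at least $(a+\int_a^S ds)/L=S/L$. □

**Corollary 4.5.** *With capacity $B$ and one history, safe algorithms achieve each of the following with probability at least $1-\varepsilon-4\gamma$:*

1. *savings at least $S/h_w$, using lookahead $w\ge1$;*
2. *savings at least $S/(1+\ln h_1)$, if $D$ is revealed.*

*Proof.* Suppose that requests $r$ have depth at most $hB$, where $h\ge1$. The *scaled* requests
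$$(1-1/h)\,d_t^++r_t/h$$
have discharges at most $(d_t-r_t)/h$, and hence depth at most $B$. Their savings are at least $1/h$ times those of $r$. Scaling a simulation of Algorithm 1 proves part 1.

For part 2, put $z=\min\{p_1,(D-\widehat T)^+\}$, which is known before slot 1. Consider the event of Lemma 4.2. Since $\widehat T\le R^*$, we have $S\le z$. The requests $\max(\widehat T,d_t-p_1)$ save $z$ and drain at most $B$ per slot, so by (3.1) their depth is at most $h_1B$. Scaling them shows that $S\ge z/h_1$. Now apply Lemma 4.4 with $a=z/h_1$ and $b=z$. If $z=0$, simply request $d_t^+$. □

## 5. Online Problem in Expectation

An algorithm is *$c$-competitive in expectation* if $\mathbb E\,\mathrm{ALG}\ge\mathbb ES/c$. This does not follow from Section 4, because most of $\mathbb ES$ could lie on the failure event. Since $S\le p_1$, no moment assumption on the demands is needed.

### 5.1. Lower Bounds

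**Proposition 5.1.** *Let $n\ge\tau$. For every battery, some $\tau$-mixing law forces a ratio in expectation of at least $p_1/p_\tau$. For a standard battery with $D$ revealed, some $\tau$-mixing law forces a ratio of at least $H_\tau$.*

*Proof.* Let $K$ be uniform on $\{1,\dots,\tau\}$. Let $d_t=tp_1$ for $t\le K$ and $d_t=0$ afterwards. All demands after slot $\tau$ are zero, so the law is $\tau$-mixing. The threshold $(K-1)p_1$ is feasible, so $S=p_1$.

Fix the histories and coins. Let $u_1,\dots,u_\tau$ be the discharges on the curve with $K=\tau$, and let $\bar u$ be their mean. When $K=k$, the algorithm acts identically through slot $k$, so it saves at most $u_k$. Its expected savings are thus at most $\bar u$. Feasibility and convexity give $\varphi(\bar u)\le B/\tau$, so $\bar u\le p_\tau$.

For the second claim, use $d_t=B$ for $t\le K$. The expected online savings are again at most $p_\tau=B/\tau$, while $\mathbb ES=\mathbb E[B/K]=BH_\tau/\tau$. □

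### 5.2. Threshold and Reserve

In this subsection the demands are $\tau$-mixing and $d'$ is independent of $d$. Let $R'=R(d')$ and $q=p_{8\tau}$.

**Algorithm 2.** Average $\mathrm{Cap}(R',\infty)$, with weight $1/3$, and $\mathrm{Cap}(D',q)$, with weight $2/3$.

The first component replays last month's optimal threshold. The second is a reserve, released slowly whenever demand exceeds last month's peak. We begin with the reserve. Define the nonincreasing function
$$G(y)=\mathbb E\min\{q,(D-y)^+\}.$$

**Lemma 5.2.** *If $y\ge0$ and $\Pr(D>y)\le1/2$, then $\mathrm{Cap}(y,q)$ saves at least $G(y)/2$ in expectation.*

*Proof.* For $z\ge0$, let $N_z$ count the slots with $d_t>y+z$. Call an interval good if it contains no such slot. Then $N_z\le\tau\kappa$, so Lemma 3.1(d) gives $\mathbb EN_z\le4\tau\Pr(D>y+z)$. Hence
$$U:=\sum_t\min\{q,(d_t-y)^+\}=\int_0^qN_z\,dz$$
satisfies $\mathbb EU\le4\tau G(y)$.

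For $u\le q$, convexity and monotonicity give $\varphi(u)\le Bu^+/(8\tau q)$. So (2.1) applies whenever $U\le8\tau q$. Otherwise the savings are still nonnegative. By Markov's inequality, the expected savings are at least
$$G(y)-q\Pr(U>8\tau q)\ge G(y)-\frac{\mathbb EU}{8\tau}\ge\frac{G(y)}2.\qquad\square$$

**Theorem 5.3.** *There is an absolute constant $C$ such that, for every battery, every $n$ and every $\tau$-mixing law, Algorithm 2 with one independent history is safe and satisfies*
$$\mathbb E\min(S,p_\tau)\le C\cdot\mathbb E\,\mathrm{ALG}.$$

*Proof.* Safety follows from Observation 2.3. Let $y_0$ and $y_1$ be the $1/2$-quantile and the $3/4$-quantile of $D$. Define
$$F(d,d')=(D-R')^+\,\mathbf 1[R^*\le R']+\min\{q,(D-D')^+\}\,\mathbf 1[D'\ge y_0],$$
and let $A=\mathbb EF(d,d')$. By (2.1), the first component saves at least the first term. By Lemma 5.2, applied conditionally on $d'$, the reserve saves in expectation at least half the expectation of the second term. Thus
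$$\mathbb E\,\mathrm{ALG}\ge A/3.\tag{5.1}$$

By (3.2), it suffices to bound the savings above and below $y_1$ in terms of $A$.

*Above $y_1$.* The event $y_0\le D'\le y_1$ has probability at least $1/4$. The second term of $F$ and independence give
$$G(y_1)\le4A.\tag{5.2}$$

*Below $y_1$.* Suppose that $D,D'\ge y_0$. If $R^*\le R'$, then
$$F(d,d')+F(d',d)\ge(D-R')^++\min\{q,|D-D'|\}\ge\min\{q,D'-R'\}=\min(q,S').$$
If $R'\le R^*$, the same sum is at least $\min(q,S)$ by symmetry. The pairs $(d,d')$ and $(d',d)$ have the same law, so
$$2A\ge\mathbb E\big[\min(q,S,S')\,\mathbf 1[D\ge y_0,\ D'\ge y_0]\big].$$

Let $X=\min(q,\sigma_{y_1})$, and let $\xi$ be its $1/8$-quantile. The event $\{D\ge y_1,\ X\ge\xi\}$ has probability at least $1/4-1/8=1/8$. On it, $\min(q,S)\ge\xi$ by (3.2). It occurs for both curves with probability at least $1/64$, so $2A\ge\xi/64$. Lemma 3.2 now gives
$$\mathbb EX\le256\xi\le2^{15}A.\tag{5.3}$$

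Finally, $p_\tau\le8q$. Combining (3.2) with (5.1)–(5.3),
$$\mathbb E\min(S,p_\tau)\le8\,\mathbb E\min(S,q)\le8\big(\mathbb EX+G(y_1)\big)\le24(2^{15}+4)\,\mathbb E\,\mathrm{ALG}.\qquad\square$$

**Corollary 5.4.** *For $\tau$-mixing demands with one independent history and $n\ge\tau$, the optimal ratio in expectation lies between $p_1/p_\tau$ and $Cp_1/p_\tau$, for every battery. If $D$ is revealed, it is at most $\ln(p_1/p_\tau)+C+1$. For standard batteries with $D$ revealed, it is $\ln\tau+\Theta(1)$.*

*Proof.* The lower bounds are Proposition 5.1. Since $S\le p_1$, we have $S\le(p_1/p_\tau)\min(S,p_\tau)$, which gives the first upper bound.

For the second, put $L=1+\ln(p_1/p_\tau)$. Average Algorithm 2 and the algorithm of Lemma 4.4 for the range $[p_\tau,p_1]$, with weights proportional to $C$ and $L$. The expected savings are at least
$$\frac{\mathbb E\min(S,p_\tau)+\mathbb E\big[S\,\mathbf 1[S\ge p_\tau]\big]}{C+L}\ge\frac{\mathbb ES}{C+L}.\qquad\square$$

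### 5.3. Boundary Conditions

Mixing, the history and the initial charge are all needed. Without mixing, Proposition 5.1 with $\tau=n$ restores the ratios $n$ and $H_n$ for a standard battery. Its laws are mixtures of deterministic curves, and each such curve is 1-mixing. So an algorithm with no information about the law suffers the same ratios even on independent demands.

Now let a lossless battery of capacity 1 start empty, with $d_1=0$ and $d_2$ uniform on $\{0,1\}$. An algorithm that first requests $a$ saves at most $a$ if $d_2=1$, and at most $-a$ otherwise. Its expected savings are at most zero, against $1/4$ offline.

## 6. Conclusion

For a client with an initially full battery, mixing demands and one past curve, the value of foresight is bounded in terms of the mixing time, whatever the length of the billing period. With high probability, the offline peak can be matched using extra capacity. In expectation, the optimal competitive ratio is, up to a constant, the battery's burst power divided by the power it can sustain for one mixing time.

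We have not optimized the constants, and they are too large to improve numerically on [1] for a month of half-hour slots. Several questions remain:

- the best constant for independent demands
- histories whose law differs from the present one
- self-discharge, and fleets of dissimilar batteries
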